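\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Cm}{\mathbf{C}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\Lo}{\mathcal{L}}
\DeclareMathOperator{\VI}{VI}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks
\title{\textbf{Clustering with Dirichlet process mixtures\\ does not forget the units of measurement}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Density estimation with location-scale Dirichlet process mixtures of Gaussians is asymptotically robust to affine transformations of the data, and simulations have suggested that the same is true of clustering. We show that it is not. In every dimension $d\geq2$ we construct a density, arbitrarily close to a Gaussian in uniform relative error, whose posterior partition can be described at all large sample sizes and in all units of measurement. Nearly all observations are grouped into thin slabs, each orthogonal to one coordinate axis. The fraction grouped along each axis follows an explicit power law in the units, and can be moved from almost zero to almost one. Consequently, robustness of the clustering fails for every affine transformation that changes the scale matrix of the inverse-Wishart prior. Unless that matrix is merely multiplied by a scalar, the two posterior partitions are at a variation of information distance of order $\log n$, the largest possible order, for all large $n$.
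\end{abstract}

\section{Introduction}\label{sec:intro}

When the coordinates of an observation are physically incommensurable, as are the position and the velocity of a star, their relative scale is a convention. A scientist who clusters such data would like to know that, with enough observations, the groups will not depend on it.

\citet{ACN} studied this requirement for the location-scale Dirichlet process mixture of Gaussians (DPM-G) of \citet{Mue96}. They proved that, under mild conditions, the posterior densities obtained from a sample and from an affine image of it agree in the limit, once expressed in the same units. Their motivating task, identifying the members of a globular cluster, concerns the partition rather than the density. For the partition they gave numerical evidence of a similar robustness, but no theorem. Such a theorem cannot be read off from density estimation. A Gaussian is itself a mixture of narrower Gaussians, so that very different clusterings correspond to the same density.

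The available theory does not settle the matter. \citet{MH13} showed that the posterior number of clusters is inconsistent, but this can be caused by clusters containing a vanishing fraction of the sample. Indeed, for location kernels and data from a finite mixture with $K$ components, \citet{Asc26} proves that all but a vanishing fraction of the observations lie in $K$ clusters. Recovery of infinite mixing measures is known when the kernel scale is fixed \citep{Ngu13} or shared by all components \citep{BLRH26}. \citet{Raj19} describes the posterior mode of the partition through a variational problem when the kernel covariance is known. With cluster-specific covariances, sensitivity to the covariance prior has been documented numerically \citep{JPL22}, and degenerate partitions occur when the dimension diverges at fixed sample size \citep{CCD23}. We know of no result deciding whether, in fixed dimension, the units continue to govern how a positive fraction of a growing sample is clustered.

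We show that they do. Our first result describes the posterior partition, for a suitable nearly Gaussian density, as an explicit function of the units. Our second result deduces that clustering fails to be robust under every affine transformation that alters the prior scale matrix, and hence under every change of units. The densities involved satisfy the assumptions of \citet{ACN}. Two analysts can therefore agree on the density while one groups nearly all stars by position and the other groups nearly all of them by velocity.

Section~\ref{sec:model} introduces the model and a notion of robustness for partitions. Section~\ref{sec:theory} states the results and explains the mechanism, and Section~\ref{sec:concl} discusses their scope. The proofs are in Appendix~\ref{sec:proofs}.

\section{Modelling framework}\label{sec:model}

Let $\X^{(n)}=(\X_1,\dots,\X_n)$ take values in $\R^d$, with $d\ge2$ throughout. The DPM-G model is
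\begin{equation}\label{eq:model}
\begin{gathered}
\X_m\mid(\boldsymbol\mu_m,\Sig_m)\stackrel{\rm ind}{\sim}\phi_d(\cdot\,;\boldsymbol\mu_m,\Sig_m),\qquad
(\boldsymbol\mu_m,\Sig_m)\mid\tilde P\stackrel{\rm iid}{\sim}\tilde P,\\
\tilde P\sim DP(\alpha,P_0),\qquad P_0=N_d(\mathbf m_0,\mathbf B_0)\times IW(\nu_0,\Sm_0).
\end{gathered}
\end{equation}
Here $\phi_d$ is the Gaussian density, standard if no parameters are shown. The inverse-Wishart density is proportional to $\det(\Sig)^{-(\nu_0+d+1)/2}\exp\{-\Tr(\Sm_0\Sig^{-1})/2\}$. The values $\alpha>0$ and $\nu_0>d-1$ are arbitrary, and $(\mathbf m_0,\mathbf B_0)$ may be fixed or have any proper hyperprior. Ties among the latent parameters define a partition $\Pa$ of $\{1,\dots,n\}$, with posterior distribution $\Pi(\cdot\mid\X^{(n)})$. All limits are taken with the data drawn independently from a fixed density $f^*$.

Let $g(\x)=\Cm\x+\mathbf b$ be invertible. By Proposition~1 of \citet{ACN}, which is a change of variables, fitting \eqref{eq:model} to the transformed sample $g(\X)^{(n)}$ gives the same posterior partition as fitting it to $\X^{(n)}$ with hyperparameters
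\begin{equation}\label{eq:equiv}
\big(g^{-1}(\mathbf m_0),\ \Cm^{-1}\mathbf B_0\Cm^{-\intercal},\ \nu_0,\ \Cm^{-1}\Sm_0\Cm^{-\intercal}\big).
\end{equation}
Their Theorem~1 states that, if $\nu_0>(d+1)(2d-3)$, the posterior densities given $\X^{(n)}$ and $g(\X)^{(n)}$ merge in $L^1$ after transformation to common units. It assumes that $f^*$ is positive and bounded, has a moment of order greater than two, and that $f^*(\x)\log^2\inf_{\|\mathbf t-\x\|<\delta}f^*(\mathbf t)$ is bounded. We call $f^*$ \emph{$\varepsilon$-Gaussian} if its ratio to some Gaussian density lies everywhere in $[1-\varepsilon,1+\varepsilon]$, where $0<\varepsilon<1$. Such densities satisfy all these assumptions.

For a partition with block sizes $n_k$, put $\Ent(\Pa)=-\sum_k(n_k/n)\log(n_k/n)$. The variation of information \citep{Mei07} is
\[
\VI(\Pa,\Pa')=2\Ent(\Pa\wedge\Pa')-\Ent(\Pa)-\Ent(\Pa'),
\]
where $\Pa\wedge\Pa'$ is the common refinement. It is a metric of diameter $\log n$. The point estimate of \citet{WG18}, used by \citet{ACN}, minimises the posterior expectation of this distance.

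Two independent draws from one posterior need not be close, so we compare posteriors through couplings. Let $\Delta_n(\X,g(\X))$ be the smallest expectation of $\VI(\Pa,\Pa')/\log n$ over all couplings of $\Pi(\cdot\mid\X^{(n)})$ and $\Pi(\cdot\mid g(\X)^{(n)})$. We say that the clustering is \emph{asymptotically robust to $g$ at $f^*$} if $\Delta_n\to0$ in probability. This is a deliberately weak requirement. It ignores any rearrangement of $o(n)$ observations, and even the splitting of every cluster into $n^{o(1)}$ parts.

\section{Theoretical results}\label{sec:theory}

\subsection{The posterior partition as a function of the units}

Fix $0<\gamma\le1/40$. A set of observations is an \emph{$i$-slab} if it has at least $n^{2/3-4\gamma}$ members and their $i$th coordinates, in the original units, lie in an interval of length $n^{-1/3+3\gamma}$. For the densities considered here, with probability tending to one no set is a slab for two different coordinates.

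Let $p=(p_1,\dots,p_d)$ be a probability vector. A partition has \emph{composition $p$ within $\varepsilon$} if there are disjoint sets of observations $\mathcal G_1,\dots,\mathcal G_d$ with
\[
\sum_{i=1}^d\Big|\frac{|\mathcal G_i|}{n}-p_i\Big|\le\varepsilon
\]
such that every nonempty intersection of a cluster with $\mathcal G_i$ is an $i$-slab. In words, a fraction $p_i$ of the sample is grouped according to coordinate $i$.

\begin{theo}\label{thm:law}
For every $0<\gamma\le1/40$ and $0<\varepsilon<1$ there is a density $f^*$ with $|f^*/\phi_d-1|\le\varepsilon$ and the following property. Take any model \eqref{eq:model} with $\Sm_0=\diag(s_{01},\dots,s_{0d})$ and any invertible $g(\x)=\diag(c_1,\dots,c_d)\x+\mathbf b$, and put
\begin{equation}\label{eq:law}
p_i=\frac{(s_{0i}/c_i^2)^\gamma}{\sum_{k=1}^d(s_{0k}/c_k^2)^\gamma}.
\end{equation}
Then, in probability as $n\to\infty$,
\[
\Pi\big(\Pa\text{ has composition $p$ within $\varepsilon$}\mid g(\X)^{(n)}\big)\longrightarrow1.
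\]
\end{theo}

The density depends neither on $n$, nor on the prior, nor on the units. With the prior held fixed, every interior point of the simplex arises in \eqref{eq:law} from some choice of units. Notice also that \emph{shrinking} a coordinate increases its role in the clustering, contrary to what happens with distance-based methods.

The effect survives the passage to a point estimate. Let $\mathcal S_i$ be the partition of the sample by the value of $\lfloor n^{1/3}X_{m,i}\rfloor$, which uses coordinate $i$ only.

\begin{coro}\label{cor:point}
Let $\Sm_0$ be diagonal and $0<\delta<1$. There are a $\delta$-Gaussian density and a constant $c>0$ with the following property. Let $\hat\Pa_i$ be any variation of information estimate computed after multiplying the $i$th coordinate of the data by $c$. Then, with probability tending to one, for all $i\ne i'$,
\[
\VI(\hat\Pa_i,\mathcal S_i)\le\delta\log n,\qquad \VI(\hat\Pa_i,\hat\Pa_{i'})\ge(2/3-3\delta)\log n .
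\]
\end{coro}

\subsection{Failure of large $n$ asymptotic robustness}

We now allow general scale matrices and general transformations.

\begin{theo}\label{thm:fail}
Consider any model \eqref{eq:model} and any invertible $g(\x)=\Cm\x+\mathbf b$ with $\Cm\Sm_0\Cm^\intercal\ne\Sm_0$. For every $0<\varepsilon<1$ there is an $\varepsilon$-Gaussian density at which the clustering is not asymptotically robust to $g$.

If $\Cm\Sm_0\Cm^\intercal$ is not a scalar multiple of $\Sm_0$, the density and a constant $c>0$ can be chosen so that
\[
\inf_{\Pi_2}\ \Pi_2\big(\VI(\Pa,\Pa')\ge c\log n\big)\longrightarrow1
\]
in probability, where the infimum is over all couplings of $\Pi(\cdot\mid\X^{(n)})$ and $\Pi(\cdot\mid g(\X)^{(n)})$.
\end{theo}

The first condition holds for every positive diagonal $\Cm$ other than the identity. The second holds as soon as two diagonal entries differ, for example when coordinates are divided by unequal constants in order to standardise them. In that case the two posterior distributions on partitions are asymptotically mutually singular.

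\subsection{The mechanism}

We outline the proof informally. The density is a Gaussian decorated with small ripples at arbitrarily fine scales, each depending on one coordinate. To leading order, the posterior selects mixtures that minimise $n$ times the Kullback--Leibler loss plus the inverse-Wishart penalty $\frac12\sum_k\Tr(\Sm\Sig_k^{-1})$. Here $\Sm=\diag(s_1,\dots,s_d)$, with $s_i=s_{0i}/c_i^2$ by \eqref{eq:equiv}.

A small ripple can be reproduced by a row of overlapping narrow kernels. The more mass these kernels carry, the wider, and hence the cheaper, they can be. Mass held by kernels that are broad in the relevant coordinate is unavailable for this purpose. Thus even tiny ripples make it profitable to cut the whole distribution into slabs. Cutting it finely in two coordinates at once is too expensive, so the coordinates compete for the mass.

We cannot compute the optimal cost of one ripple. However, it depends on the available mass only through the ratio of that mass to the amplitude. If the amplitudes are spread evenly on a logarithmic scale, a change in the mass merely shifts the family of ripples, and the change in the total cost telescopes. A fraction $\hat p_i$ of $i$-slabs then leads to a cost proportional to $s_i^\gamma(U_0-D\log\hat p_i)$, where $U_0$ and $D>0$ are unknown but common to all coordinates. Minimising the sum of these costs subject to $\sum_i\hat p_i\le1$ gives \eqref{eq:law}.

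\section{Conclusions}\label{sec:concl}

For the DPM-G model, robustness of the density does not imply robustness of the clustering, even in a very weak sense. No condition on tails or moments, and no bound on the relative distance from a Gaussian, restores the implication. Without further structural assumptions, the matrix $\Sm_0$, or equivalently the choice of units, is part of the definition of a cluster at every sample size. Transforming the hyperparameters together with the data, as in Proposition~1 of \citet{ACN}, makes the analysis exactly invariant. Our results show that a large sample is no substitute for doing so.

The densities we construct are discontinuous, and the sample sizes required by the proofs are very large. The results therefore do not contradict the favourable simulations of \citet{ACN}, whose clustering study used a finite Gaussian mixture. We do not know whether a law such as \eqref{eq:law} can hold for a smooth density. The case $d=1$, and transformations that preserve $\Sm_0$, such as translations, are not covered.

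\appendix
\section{Appendix}\label{sec:proofs}

Write $\varphi_\sigma$ for the $N(0,\sigma^2)$ density, $\varphi=\varphi_1$, and $\chi_r(y)=\exp\{-y^2/(2r^2)\}$. The \emph{width} of a Gaussian function is its standard deviation. For $\sigma<r$,
\begin{equation}\label{eq:deconv}
\chi_r=\varphi_\sigma*\{(r/r')\chi_{r'}\},\qquad r'=(r^2-\sigma^2)^{1/2}.
\end{equation}

Given $d,\gamma,\varepsilon$, we choose, in this order, a small $\eta<1/(4d)$, the number $A$ with $\int_{-A}^A\varphi=1-\eta$, a large $T$ and a large $t_0$. The prior is chosen afterwards, and finally $n\to\infty$. Put
\[
\tau=\e^{-T/10},\qquad M=T^4,\qquad a_n=n^{1-\gamma},\qquad \mathbb B_n=[-\log n,\log n]^d .
\]
Constants $C,c>0$ depend at most on $d,\gamma,\eta$. We write $\delta_T$ for any quantity bounded in absolute value by a function of $(d,\gamma,\eta,T)$ that decays faster than every power of $T$. The symbols $O$ and $o$ refer to $n\to\infty$. They may depend on everything chosen earlier, and are uniform over the mixtures and ripples considered.

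\subsection{A variational problem on the line}

The basic ripple is $q(y)=\chi_M(y)\sin y$. For $R\ge M$, an \emph{$R$-mixture} is an expression
\[
N=\sum_{k=1}^K w_k\varphi_{\sigma_k}(\cdot-y_k)+\varphi_R*G,\qquad w_k>0,\quad\sigma_k<R,
\]
where $G$ is a nonnegative, possibly infinite, measure. Its penalty is $\pen(N)=\sum_k\sigma_k^{-2}$, and we call $\varphi_R*G$ its free part. Nonnegative constants and Gaussians of width at least $R$ can be put in the free part. With $\bar R=\e^TR$, define for $b\in\R$ and $\rho>0$
\[
\Psi(b,\rho)=\inf_N\big\{\pen(N)+\rho\,\|\chi_{\bar R}\,(N-b-q)\|_2^2\big\}.
\]
Adding constants to $N$ shows that $\Psi$ is nonincreasing in $b$. Moreover,
\begin{equation}\label{eq:basic}
\Psi(b,\rho)\le2M\rho\quad(b\ge0),\qquad
\Psi(b,\rho)\le\Psi(b,\rho')\le(\rho'/\rho)\Psi(b,\rho)\quad(\rho\le\rho').
\end{equation}
Let $\omega(\lambda)=\min(1,\lambda/T-1)$ and
\[
\psi(u)=\frac1M\int_0^\infty\Psi(\e^u,\rho)\rho^{\gamma-2}\dd\rho,\qquad
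U(v)=\int_T^{T^6}\omega(\lambda)\psi(\lambda+v)\dd\lambda .
\]
The following three lemmas hold for all large $T$, uniformly in $R\ge M$. They are proved in Appendix~\ref{sec:add}.

\begin{lemma}\label{lem:explicit}
Let $1\le\sigma\le M/2$ and $\rho>0$. There are $0<\beta\le5\e^{\sigma^2}$, $r\in[2R,4R]$ and an $R$-mixture $N$ without free part such that $E=N-\beta\chi_r-q$ satisfies
\[
\pen(N)+\rho\|E\|_2^2\le CM\sigma^{-1}\log\{M(2+\rho)\},\qquad |E|\le C\chi_{8R}/(2+\rho).
\]
Consequently $\Psi(b,\rho)\le CM\sigma^{-1}\log\{M(2+\rho)\}$ for $b\ge6\e^{\sigma^2}$.
\end{lemma}

\begin{lemma}\label{lem:log}
There is $D\in[cT^{-2\gamma},C\log T]$ such that, for $|v|\le A^2+\log(6/\eta)$,
\[
0\le U(v)\le T^7,\qquad |U(v)-U(0)+Dv|\le\eta D/2 .
\]
\end{lemma}

\begin{lemma}\label{lem:sup}
Let $F$ be a nonnegative mixture of Gaussians of widths at least $\e^{-\sqrt T}$. Let $F_0$ be $2$-Lipschitz with $|F_0|\le2$ on $[y_0-2,y_0+2]$, and put $z=F-F_0$. If $\int_{y_0-2}^{y_0+2}\min(z^2,|z|)\le\e^{-T}$, then $|z(y_0)|\le\e^{-T/4}$.
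\end{lemma}

The lower bound on $D$ lets us absorb any $\delta_T$ into an arbitrarily small multiple of $\eta D$. We do so repeatedly.

\subsection{Construction of the density}

Let $\Phi_A$ be the standard normal law conditioned on $[-A,A]$. For each coordinate fix a function $\kappa_i:(0,\infty)\to\{1,2\}$. Theorem~\ref{thm:law} uses $\kappa_i\equiv1$. The general case serves for Theorem~\ref{thm:fail}, and the choice of $T$ does not depend on the $\kappa_i$.

Fix a coordinate $i$. A \emph{type} is a pair $(\lambda,t)$ with $\lambda\in\tau\mathbb Z\cap(T,T^6]$, $\log t\in\tau\mathbb Z$ and $t\ge t_0$. Its scale is $h=(\e^{2\lambda}/t)^{1/3}$. For each type, divide $[-A,A]$ into
\begin{equation}\label{eq:cells}
\big\lceil\tau^2\kappa_i(t)\,\omega(\lambda)\,t^{1-\gamma}h^2\big\rceil
\end{equation}
intervals of equal $\Phi_A$-measure, called \emph{cells}. Their number is of order $t^{1/3-\gamma}$. In each cell we try to place an open \emph{window} of half-length $t^{\gamma/2}h$. We treat the types in order of decreasing window length, and require each new window to be disjoint from all earlier ones. If this is impossible, the cell stays empty.

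The windows of one type have total length at most a $T$-dependent multiple of $t^{-\gamma/2}$. For large $t_0$, all windows together therefore have length at most $\tau/4$, and each cell is at least twice as long as its window. The middle half of an empty cell is covered by earlier windows, each doubled about its centre. Hence the empty cells of any one type have total $\Phi_A$-measure at most $\tau$.

Index the windows by $j$. Window $I_j$ has centre $x_j$, cell $Q_j$, type $(\lambda_j,t_j)$ and scale $h_j$. Put
\[
\epsilon_j=\e^{-\lambda_j}\varphi(x_j)^{1/2},\qquad
\langle F\rangle_j(x)=\epsilon_jF\Big(\frac{x-x_j}{h_j}\Big),\qquad
u_i=\sum_j\langle q\rangle_j,
\]
and define
\begin{equation}\label{eq:fstar}
f^*(\x)=\phi_d(\x)\Big\{1+\sum_{i=1}^d\frac{u_i(x_i)}{\varphi(x_i)}\Big\}.
\end{equation}
Let $\zeta_j(x)=\chi_r(x-x_j)$ with $r=t_j^{9\gamma/20}h_j$. Outside $I_j$ we have $\zeta_j\le\exp(-t_j^{\gamma/10}/4)\zeta_j^{1/2}$. For large $t_0$, it follows that
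\begin{equation}\label{eq:tails}
\sum_jt_j\zeta_j(x)\mathbf 1\{x\notin I_j\}\le\tau^2\varphi(2x)\qquad(x\in\R).
\end{equation}
We also take $t_0$ so large that $\varphi$ varies by a factor at most $1+\tau^2$ on each cell, that the quantities rounded in \eqref{eq:cells} exceed one, and that $M\le t^{2\gamma/5}\le t^{9\gamma/20}/8$ for $t\ge t_0$.

Then $\sum_j|\langle q\rangle_j|\le\tau\varphi$. Since $q$ is odd, $f^*$ is a density with $|f^*/\phi_d-1|\le d\tau\le\varepsilon$ and marginals $f_i^*=\varphi+u_i$. The derivative of $\langle q\rangle_j$ is bounded by $t_j\zeta_j$, so by \eqref{eq:tails} the function $f_i^*-\langle q\rangle_j$ is $1$-Lipschitz on $I_j$. Finally, if each $\xi_i$ vanishes outside the windows of coordinate $i$, the Cauchy--Schwarz inequality applied to the cross terms gives
\begin{equation}\label{eq:orth}
\int\Big\{\sum_i\xi_i(x_i)\Big\}^2\phi_d(\x)\dd\x\le(1+d\tau)\sum_i\int\xi_i^2\varphi .
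\end{equation}

\subsection{Proof of Theorem~\ref{thm:law}}

By \eqref{eq:equiv} we may fit the model to the untransformed sample, with scale matrix $\Sm=\diag(s_1,\dots,s_d)$. For a ripple $j$ of coordinate $i$, put $\rho_j=n/(s_it_j)$, so that
\begin{equation}\label{eq:scale}
\frac{n}{2\varphi(x_j)}\int\langle F\rangle_j^2=\frac{s_i}{2h_j^2}\,\rho_j\|F\|_2^2 .
\end{equation}
Call the ripple \emph{fine} if $\rho_j<\e^{-\sqrt T}$, \emph{coarse} if $\rho_j>\e^{\sqrt T}$, and \emph{critical} otherwise. For critical ripples, $t_j$ is of order $n$ and $h_j$ of order $n^{-1/3}$.

We let $n\to\infty$ through values for which each $\kappa_i(t)$ is constant on the critical range of $t$. Writing $\kappa_i$ for this value, which may depend on $n$, we prove the conclusion of Theorem~\ref{thm:law} with
\begin{equation}\label{eq:general}
p_i=V_i\Big/\sum_kV_k,\qquad V_i=\tfrac12\kappa_is_i^\gamma Ma_n .
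\end{equation}
From now on $\Psi,U,D$ are those associated with $R=n^{2\gamma/5}$. Put $U_0=U(0)-\frac D2\int\log\varphi\dd\Phi_A$, so that $0\le U_0\le2T^7$.

\begin{lemma}\label{lem:sum}
Fix $i$. Let $v:[-A,A]\to[\eta/2,2]$ be measurable and $b_j(x)=v(x)\e^{\lambda_j}\varphi(x)^{1/2}$. For large $n$, uniformly in $v$,
\[
\Big|\frac1{V_i}\sum_{j\ \rm critical}\frac{s_i}{2h_j^2}\int_{Q_j}\Psi(b_j(x),\rho_j)\frac{\Phi_A(\mathrm dx)}{\Phi_A(Q_j)}-U_0+D\int\log v\dd\Phi_A\Big|\le\eta D .
\]
Moreover,
\[
\sum_{j\ \rm fine}\frac{s_i}{2h_j^2}M\rho_j+\sum_{j\ \rm coarse}\frac{s_i}{2h_j^2}M\log\{M(2+\rho_j)\}\le\delta_TV_i .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:cells}, for critical $j$,
\[
\frac{s_i}{2h_j^2}=(1+o(1))\,V_iM^{-1}\tau^2\omega(\lambda_j)\rho_j^{\gamma-1}\Phi_A(Q_j),
\]
and for every $j$ the left side is at most $4V_iM^{-1}\tau^2\rho_j^{\gamma-1}\Phi_A(Q_j)$. Summing over types gives the second assertion, with $\delta_T=CT^7\e^{-\gamma\sqrt T}$.

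If the empty cells are included, the normalised sum in the first assertion is, up to the factor $1+o(1)$, a truncated Riemann sum of mesh $\tau$ in $(\lambda,\log\rho)$ for
\[
\int U\big(\log v+\tfrac12\log\varphi\big)\dd\Phi_A .
\]
By \eqref{eq:basic} and Lemma~\ref{lem:explicit} with $\sigma=1$, truncation to the critical range costs $\delta_T$. By \eqref{eq:basic}, discretising $\log\rho$ causes a relative error at most $C\tau$. The function $\psi$ is monotone and at most $C\log T$ on $[T/2,\infty)$, so discretising $\lambda$ costs at most $C\tau\log T$. Removing the empty cells costs at most $C\tau T^7$. Lemma~\ref{lem:log} completes the proof.
\end{proof}

For a finite mixture $f=\sum_kw_k\phi_d(\cdot\,;\boldsymbol\mu_k,\Sig_k)$ with weights summing to one, put
\[
\pen(f)=\frac12\sum_k\Tr(\Sm\Sig_k^{-1}),\qquad
\Lo(f)=\frac1\tau\Big(1-\int f^\tau(f^*)^{1-\tau}\Big).
\]
Let $\ell=n^{-1/3+2\gamma}$. A kernel is \emph{$i$-thin} if $(\Sig_k)_{ii}\le\ell^2$, and $\hat p_i$ is the total weight of the $i$-thin kernels. The next two lemmas give matching bounds on the cost of fitting $f^*$.

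\begin{lemma}\label{lem:lower}
For large $n$, every finite mixture with $\pen(f)\le n$ satisfies
\[
\pen(f)+n\Lo(f)\ge\sum_iV_i\big\{U_0-D\log(\hat p_i+\|f-f^*\|_1+2\eta)-4\eta D\big\}.
\]
\end{lemma}

\begin{proof}
\emph{Reduction to the marginals.} Minimising over $b\ge0$ shows that, for $a>0$ and $|\xi|\le d\tau$,
\[
\tau^{-1}\{(1-\tau)a+\tau b-a^{1-\tau}b^\tau\}\ge\xi(b-a)-\tfrac12(1+C\tau)a\xi^2 .
\]
Integrate this with $a=f^*$, $b=f$ and $\xi=\sum_i\xi_i(x_i)$, where $|\xi_i|\le\tau$ and $\xi_i$ vanishes outside the windows. Apply \eqref{eq:orth} and optimise over the $\xi_i$. With $f_i$ the marginals of $f$ and $H(z)=\sup_{|\xi|\le\tau}(\xi z-\xi^2/2)$, we obtain
\[
\Lo(f)\ge(1-C\tau)\sum_i\sum_j\int_{I_j}\varphi\,H\Big(\frac{f_i-f_i^*}{\varphi}\Big).
\]
We have $(\Sig^{-1})_{ii}\ge1/(\Sig)_{ii}$, and the windows of one coordinate are disjoint. Hence
\begin{equation}\label{eq:split}
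\pen(f)+n\Lo(f)\ge(1-C\tau)\sum_i\sum_{j\ \rm critical}J_{ij},
\end{equation}
where
\[
J_{ij}=\sum_{k:\,\mu_{k,i}\in I_j}\frac{s_i}{2(\Sig_k)_{ii}}+n\int_{I_j}\varphi\,H\Big(\frac{f_i-f_i^*}{\varphi}\Big).
\]

\emph{The available mass.} Let $W$ be the part of $f_i$ due to kernels that are not $i$-thin. Treating separately the points within and beyond $\log n$ widths of each centre gives
\begin{equation}\label{eq:W}
|W'|\le\ell^{-1}(\log n)W+n^{-1}.
\end{equation}
Critical cells have length $O(\ell n^{-\gamma})$, so $W(x_j)=(1+o(1))W(x)+o(1)$ for $x\in Q_j$. Put $v=\eta+(1-W/\varphi)_+$, and let $b_j(x)$ be as in Lemma~\ref{lem:sum}. Since $\tau<\eta/2$, for large $n$,
\begin{equation}\label{eq:b}
b:=\{f_i^*(x_j)-W(x_j)\}/\epsilon_j\le b_j(x)\qquad(x\in Q_j).
\end{equation}

\emph{One window.} We claim that
\begin{equation}\label{eq:claim}
J_{ij}\ge\frac{s_i}{2h_j^2}\{\Psi(b_j(x),\rho_j)-o(1)\}\qquad(x\in Q_j).
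\end{equation}
By \eqref{eq:basic} we may assume $J_{ij}\le s_iM\rho_j/h_j^2$. Use the variable $y=(x-x_j)/h_j$ and put $z=f_i-f_i^*$. Since $\varphi H(z/\varphi)\ge\frac\tau2\min(z^2,|z|)$, the integral of $\min(z^2,|z|)\dd y$ over the window is at most $2M\e^{-2T}/\tau\le\e^{-T}/2$.

Discard from $f_i$ the kernels of width below $Rh_j$ centred outside $I_j$. Their widths are at least $1/n$, because $\pen(f)\le n$, and $t_j^{\gamma/2}/R$ is of order $n^{\gamma/10}$. On the middle half of $I_j$ their sum is therefore smaller than any power of $1/n$. By the assumed bound on $J_{ij}$, each remaining kernel has width at least $(2M\rho_j)^{-1/2}\wedge R\ge\e^{-\sqrt T}$ in the variable $y$. Lemma~\ref{lem:sup} gives $|z|\le\e^{-T/4}+o(1)\le\tau\varphi$ on the middle quarter of $I_j$. There we have $\varphi H(z/\varphi)=z^2/(2\varphi)$, and also $W\le1$.

Write the sum of the remaining $i$-thin kernels as $\langle N\rangle_j$. Then $N$ is an $R$-mixture, and $s_i\pen(N)/(2h_j^2)$ is at most the first term of $J_{ij}$. By \eqref{eq:W}, the Lipschitz property of $f_i^*-\langle q\rangle_j$, and $q(0)=0$,
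\[
z/\epsilon_j=N-b-q+O(n^{-3\gamma/2}\log n)
\]
on the middle quarter. That interval has length $O(n^{\gamma/2})$ in $y$, so the error term is $o(1)$ in $L^2$. Outside it, $N$ and $b$ are bounded by a power of $n$, while the $L^2$ norm of $\chi_{\bar R}$ is smaller than any power of $1/n$. By \eqref{eq:scale}, it follows that $J_{ij}\ge s_i\{\Psi(b,\rho_j)-o(1)\}/(2h_j^2)$. Now \eqref{eq:b} gives \eqref{eq:claim}.

\emph{Summation.} Since $(\varphi-W)_+\le f_i-W+|f_i-\varphi|$,
\[
\int v\dd\Phi_A\le(\hat p_i+\|f-f^*\|_1+2\eta)/(1-\eta).
\]
Average \eqref{eq:claim} over $Q_j$, insert the result in \eqref{eq:split}, and apply Lemma~\ref{lem:sum} and Jensen's inequality. Lemma~\ref{lem:sum} costs $\eta D$, the factor $1-\eta$ costs at most $2\eta D$, and the remaining errors cost less than $\eta D$.
\end{proof}

Let $\mathcal Z_n$ be the marginal likelihood of the sample divided by $\prod_mf^*(\X_m)$. Put
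\[
\bar p_i=\eta+(1-d\eta)p_i,\qquad J_n=\sum_iV_i(U_0-D\log\bar p_i+2\eta D).
\]
Note that $J_n$ is of exact order $a_n$.

\begin{lemma}\label{lem:upper}
With probability tending to one, $\mathcal Z_n\ge\e^{-J_n}$.
\end{lemma}

\begin{proof}
\emph{Fitting each ripple.} Fix $i$. For each $j$ we choose a mixture $N_j$ and a Gaussian pedestal $B_j$, and put $E_j=N_j-B_j-q$. For fine ripples take $N_j=B_j=0$. For coarse ripples use Lemma~\ref{lem:explicit} with $\sigma=1$, $\rho=\rho_j$ and $t_j^{2\gamma/5}$ in place of $R$, and take $B_j=\beta\chi_r$.

For a critical ripple let $b_j=(1-\tau)\bar p_i\e^{\lambda_j}\varphi(x_j)^{1/2}$. Choose $N$ within $1/n$ of the infimum defining $\Psi(b_j,\rho_j)$, and take $N_j=\chi_{\bar R}^2N$ and $B_j=b_j\chi_{\bar R}^2$. The multiplication adds $2\bar R^{-2}$ to each precision. The free part becomes a mixture of Gaussians of widths at least $R/2$, and we continue to leave it unpenalised. Since $\|(1-\chi_{\bar R}^2)q\|_2\to0$,
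\[
\pen(N_j)+\rho_j\|E_j\|_2^2\le(1+2\e^{-2T})\Psi(b_j,\rho_j)+o(1).
\]
By \eqref{eq:basic}, Lemma~\ref{lem:sup} applies at every point to $F=\chi_{\bar R}N/b_j$ and $F_0=\chi_{\bar R}(1+q/b_j)$. It gives $|E_j|\le(\e^{-T/4}b_j+1)\chi_{\bar R}$.

Lemma~\ref{lem:sum}, with $v\equiv(1-2\tau)\bar p_i$, now yields
\begin{equation}\label{eq:total}
\sum_j\frac{s_i}{2h_j^2}\{\pen(N_j)+\rho_j\|E_j\|_2^2\}\le V_i(U_0-D\log\bar p_i+\eta D+\delta_T).
\end{equation}
In all three cases, $|\langle E_j\rangle_j|$ is bounded both by $\tau\varphi(x_j)\zeta_j$ and by $O(t_j/n)\zeta_j$. By \eqref{eq:tails}, the function $e_i=\sum_j\langle E_j\rangle_j$ therefore satisfies
\begin{equation}\label{eq:e}
|e_i|\le C\tau\varphi,\qquad e_i=\sum_j\langle E_j\rangle_j\mathbf 1_{I_j}+O(1/n)\varphi .
\end{equation}

\emph{Filling in the background.} Put
\[
F_i=\bar p_i\varphi+u_i+e_i=\Big(\bar p_i\varphi-\sum_j\langle B_j\rangle_j\Big)+\sum_j\langle N_j\rangle_j ,
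\]
and let $r_n=n^{-1/3+3\gamma/8}$. In the variable $x$, all pedestals and free kernels have widths at least a fixed multiple of $n^{-1/3+2\gamma/5}$, which is of larger order than $r_n$. By \eqref{eq:deconv}, deconvolving a pedestal by $\varphi_{r_n}$ increases it pointwise by a factor at most $1+o(1)$. Also, by \eqref{eq:tails},
\[
\sum_j\langle B_j\rangle_j(x)\le(1-\tau)\bar p_i\big\{(1+\tau^2)\varphi(x)\mathbf 1\{|x|\le A\}+\tau^2\varphi(2x)\big\}.
\]
Thus the bracket in $F_i$ stays nonnegative after deconvolution by $\varphi_{r_n}$. Together with the free parts of the $\langle N_j\rangle_j$, it forms a function $\varphi_{r_n}*G\le F_i\le\chi_1$ with $G\ge0$.

Discretise this function by Lemma~\ref{lem:grid} of Appendix~\ref{sec:add}, with $\Lambda=\log^2n$. This requires $O(r_n^{-1}\log^2n)$ kernels, with centres $O(\log n)$ and total precision $O(r_n^{-3}\log^2n)=o(a_n)$. From the penalised parts of the $\langle N_j\rangle_j$, delete the kernels centred outside $[-2\log n,2\log n]$; their widths lie in $[1/n,1/2]$. The result is a finite Gaussian sum $\tilde F_i$ with
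\[
\tilde F_i\ge(1-1/n)F_i\ \text{ on }[-\log n,\log n],\qquad \int\tilde F_i\le(1+1/n)\int F_i .
\]
Each of the $O(n^{1/3-\gamma})$ nonzero $N_j$ has $O(n^{4\gamma/5}\log n)$ penalised kernels, since their widths are $O(n^{2\gamma/5})$ and their total precision is $O(\log n)$. Hence $\tilde F_i$ has $O(n^{1/3})$ terms.

\emph{Likelihood.} Define
\[
F(\x)=\sum_iF_i(x_i)\prod_{i'\ne i}\varphi(x_{i'})=f^*(\x)+\phi_d(\x)\sum_i\frac{e_i(x_i)}{\varphi(x_i)},
\]
and define $\tilde F$ in the same way from the $\tilde F_i$. Let $\bar F=F/\int F$. Since $|F/f^*-1|\le C\tau$,
\[
\int f^*\log\frac{f^*}{\bar F}\le\int\Big(f^*\log\frac{f^*}{F}+F-f^*\Big)\le\frac{1+C\tau}{2}\int\frac{(F-f^*)^2}{\phi_d}.
\]
The finite mixture $f^\circ=\tilde F/\int\tilde F$ therefore satisfies, by \eqref{eq:orth}, \eqref{eq:scale}, \eqref{eq:total} and \eqref{eq:e},
\begin{equation}\label{eq:value}
\pen(f^\circ)+n\int f^*\log\frac{f^*}{\bar F}\le J_n-\frac{\eta D}2\sum_iV_i .
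\end{equation}
The same estimates show that $\sum_m\log(\bar F/f^*)(\X_m)$ has variance $O(a_n)$.

\emph{Prior mass.} We use the stick-breaking representation of $\tilde P$ \citep{Set94}. Let $w_1,\dots,w_K$ be the weights of $f^\circ$, where $K=O(n^{1/3})$. For each $k\le K$, require the $k$th weight of $\tilde P$ to exceed $(1-1/n)w_k$ by an amount in $[0,n^{-3}]$. The unbroken part of the stick then stays above $1/(2n)$, so each requirement has conditional probability at least $n^{-O(1)}$. Require also that the $k$th atom be within a sufficiently small fixed power of $1/n$ of the parameter $(\boldsymbol\mu_k,\Sig_k)$ of $f^\circ$. This has probability at least $\exp\{-\Tr(\Sm\Sig_k^{-1})/2-O(\log^2n)\}$, uniformly for $(\mathbf m_0,\mathbf B_0)$ in a compact set.

The resulting event has prior probability at least $\exp\{-\pen(f^\circ)-o(a_n)\}$, and on it the random density is at least $(1-O(1/n))\bar F$ on $\mathbb B_n$. With probability tending to one, the sample lies in $\mathbb B_n$. Chebyshev's inequality and \eqref{eq:value} complete the proof.
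\end{proof}

To pass to the posterior, label the $K$ occupied clusters in random order. Let $n_k$ be their sizes, $\theta_k=(\boldsymbol\mu_k,\Sig_k)$ their parameters and $z_m$ the label of observation $m$. Draw auxiliary weights $w\sim\mathrm{Dirichlet}(n_1,\dots,n_K)$ and put $f=\sum_kw_k\phi_d(\cdot\,;\theta_k)$. Call an observation \emph{stray} if, in some coordinate, it lies more than $\log n$ standard deviations from the mean of its kernel.

\begin{lemma}\label{lem:post}
The posterior probability that
\[
(1-\tau)\pen(f)+n\Lo(f)\le(1+\tau)J_n
\]
and that at most $a_n\log n$ observations are stray tends to one in probability.
\end{lemma}

\begin{proof}
By the partition formula for the Dirichlet process \citep{Lo84}, the posterior of $(K,w,\theta,z)$ is
\[
\frac1{\mathcal Z_n}\,\underbrace{\frac{(n-1)!\,\Gamma(\alpha)}{\Gamma(\alpha+n)}\,\frac{\alpha^K}{K!}\prod_{k=1}^K\frac{P_0(\mathrm d\theta_k)}{w_k}\dd w}_{\mathrm d\mathsf M_n}\ \prod_{m=1}^n\frac{w_{z_m}\phi_d(\X_m;\theta_{z_m})}{f^*(\X_m)}
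\]
on surjective labellings $z$. If there is a hyperprior, $\mathsf M_n$ is averaged over it. Given the labels, $\min_kw_k<n^{-3}$ has probability at most $1/n$, so we restrict $\mathsf M_n$ to $\min_kw_k\ge n^{-3}$. On that set $\int\prod_kw_k^{-1}\dd w\le n^3(3\log n)^K$. The inverse-Wishart expectation of $\exp\{(1-\tau)\Tr(\Sm\Sig^{-1})/2\}$ is $\tau^{-\nu_0d/2}$. Summing over $K$ gives
\begin{equation}\label{eq:mass}
\int\e^{(1-\tau)\pen(f)}\dd\mathsf M_n\le n^{O(1)} .
\end{equation}

Enlarge the sum over $z$ to all labellings. By Fubini's theorem and \eqref{eq:mass}, the expected posterior numerator of $\{\pen(f)>4J_n\}$ is at most $n^{O(1)}\e^{-2J_n}$. That of the event that more than $a_n\log n$ observations are stray is at most $n^{O(1)}(nd\,\e^{-\log^2n/2})^{a_n\log n}$. Markov's inequality and Lemma~\ref{lem:upper} dispose of both events.

The mixtures with $\pen(f)\le4J_n$ have an $n^{-2/\tau}$-net, for the supremum norm on $\mathbb B_n$, of cardinality $\e^{o(a_n)}$. To see this, let $r=n^{-1/(8d)}$. No kernel has a covariance eigenvalue below $1/n$, and only $O(a_nr^2)$ have one below $r^2$. Each of the latter is either smaller than $n^{-3/\tau}$ on $\mathbb B_n$ or has parameters bounded by a fixed power of $n$. Rounding their parameters and weights contributes $O(a_nr^2\log n)$ to the logarithm of the cardinality. The sum of the other kernels has $k$th derivatives $O(r^{-d-k})$. It is approximated to the required accuracy by Taylor polynomials of a fixed degree on cubes of side $r^2$, and these contribute $O(n^{1/4}\log^{d+1}n)$.

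We now use fractional moments of the likelihood ratio, as in \citet{Zha06}. Take the net inside the class. For each element $f'$,
\[
\mathbb E\prod_m\Big\{\frac{f'(\X_m)+n^{-2/\tau}}{f^*(\X_m)}\Big\}^\tau\le\exp\{-n\tau\Lo(f')+O(1/n)\},
\]
and $|\Lo(f)-\Lo(f')|=O(n^{-2})$ whenever $f'$ approximates $f$. By Markov's inequality and a union bound, with probability tending to one,
\[
\prod_m(f/f^*)(\X_m)\le\exp\{-n\Lo(f)+o(a_n)\}
\]
throughout the class. By \eqref{eq:mass} and Lemma~\ref{lem:upper}, the members of the class that violate the asserted inequality have posterior probability at most $\exp\{-\tau J_n+o(a_n)\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Work on the event of Lemma~\ref{lem:post}. There $\pen(f)=O(a_n)$ and $\Lo(f)=O(n^{-\gamma})$. Since $\Lo$ dominates a constant multiple of the squared Hellinger distance, $\|f-f^*\|_1=o(1)$.

The number of kernels that are thin in some coordinate is $O(a_n\ell^2)=O(n^{1/3+3\gamma})$. A kernel that is thin in two coordinates puts almost all its mass where both are within $\ell\log n$ of its mean. The union of these regions has $f^*$-probability $O(n^{-1/3+7\gamma}\log^2n)=o(1)$, and hence $f$-probability $o(1)$. Such kernels therefore have total weight $o(1)$, and $\sum_i\hat p_i\le1+o(1)$.

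Combine Lemmas~\ref{lem:lower} and~\ref{lem:post}, and divide by $D\sum_iV_i$. The terms in $U_0$ cancel up to $\delta_T$. Since $\log\bar p_i\ge\log p_i-2d\eta$, the numbers $p_i'=\hat p_i+3\eta$ satisfy
\[
\sum_ip_i\log(p_i/p_i')\le(7+2d)\eta,\qquad\sum_ip_i'\le1+4d\eta .
\]
It follows that
\[
\sum_i\big(\sqrt{p_i}-\sqrt{p_i'}\big)^2\le\sum_i\{p_i\log(p_i/p_i')-p_i+p_i'\}\le10d\eta .
\]
Hence $\sum_i|\hat p_i-p_i|\le\varepsilon/2$, provided $\eta$ was chosen small in terms of $d$ and $\varepsilon$.

Given $z$ and $\theta$, the total Dirichlet weight of a set of clusters has mean equal to the fraction of observations in those clusters, and variance at most $1/n$. So the fraction of observations in clusters that are thin in coordinate $i$ and in no other is $\hat p_i+o(1)$, with posterior probability tending to one. From these observations remove first the stray ones, and then all those in clusters with fewer than $n^{2/3-4\gamma}$ remaining members. This removes $O(a_n\log n)=o(n)$ observations. Call the rest $\mathcal G_i$. Within a cluster, their $i$th coordinates span at most $2\ell\log n\le n^{-1/3+3\gamma}$. Thus $\Pa$ has composition \eqref{eq:general} within $\varepsilon$, and $\kappa_i\equiv1$ gives the theorem.
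\end{proof}

\subsection{Proof of Theorem~\ref{thm:fail} and Corollary~\ref{cor:point}}

For a sample from \eqref{eq:fstar}, Chernoff bounds show that, with probability tending to one, the sample lies in $\mathbb B_n$, every block of $\mathcal S_i$ has at most $n^{2/3}$ members, and every block of $\mathcal S_i\wedge\mathcal S_{i'}$, $i\ne i'$, has at most $n^{1/3}$. On this event, an $i$-slab and an $i'$-slab share at most $9n^{1/3+6\gamma}$ observations.

Since $\VI$ is a sum of two conditional entropies, for any partition $\mathcal E$ we have
\begin{equation}\label{eq:restrict}
0\le\VI(\Pa,\Pa')-\sum_{E\in\mathcal E}\frac{|E|}n\VI(\Pa|_E,\Pa'|_E)\le2\Ent(\mathcal E).
\end{equation}
Suppose that $\Pa$ and $\Pa'$ have compositions $p$ and $p'$ within $\varepsilon$. On a nonempty set $E=\mathcal G_i\cap\mathcal G'_{i'}$ with $i\ne i'$, each partition has at most $n^{1/3+4\gamma}$ blocks, and the blocks of their common refinement have at most $9n^{1/3+6\gamma}$ members. Therefore
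\[
\VI(\Pa|_E,\Pa'|_E)\ge(2/3-20\gamma)\log n+2\log\{|E|/(9n)\}.
\]
These sets together contain a fraction at least $\frac12\|p-p'\|_1-4\varepsilon$ of the sample. By \eqref{eq:restrict},
\begin{equation}\label{eq:vi}
\VI(\Pa,\Pa')\ge(2/3-20\gamma)\big(\tfrac12\|p-p'\|_1-4\varepsilon\big)\log n-O(1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Take $\gamma=1/40$. We may decrease $\varepsilon$ freely. Choose an invertible $\mathbf L$ such that $\mathbf L\Sm_0\mathbf L^\intercal=\mathbf I$ and $\Sm'=\mathbf L\Cm^{-1}\Sm_0\Cm^{-\intercal}\mathbf L^\intercal$ is diagonal. Let $\X_m=\mathbf L^{-1}\mathbf Y_m$, where $\mathbf Y_m$ has density \eqref{eq:fstar}. By \eqref{eq:equiv}, the posterior partitions given $\X^{(n)}$ and $g(\X)^{(n)}$ are those given $\mathbf Y^{(n)}$ with scale matrices $\mathbf I$ and $\Sm'$.

If $\Cm\Sm_0\Cm^\intercal$ is not a multiple of $\Sm_0$, then $\Sm'$ is not a multiple of $\mathbf I$, and the two compositions $p,p'$ in Theorem~\ref{thm:law} differ. Take $\varepsilon<\|p-p'\|_1/16$. Inequality \eqref{eq:vi} holds for every pair of partitions with these compositions. This proves the second assertion, and also the first one in this case.

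Otherwise $\Sm'=s\mathbf I$ with $s\ne1$, and the iterate $g^k$ corresponds to the scale matrix $s^k\mathbf I$. Choose $k$ with $\Gamma_0=\max(s^k,s^{-k})>\e^{4\sqrt T}$. Let $\kappa_1(t)$ be $1$ or $2$ according to the parity of $\lfloor\log t/\log\Gamma_0\rfloor$, and let $\kappa_i\equiv1$ for $i\ge2$. Along $n=\lfloor\Gamma_0^{l+1/2}\rfloor$, $l\to\infty$, the function $\kappa_1$ is constant on the critical range for each of the scale matrices $\mathbf I$ and $s^k\mathbf I$, and its two values differ. By \eqref{eq:general}, the two compositions are $(1,\dots,1)/d$ and $(2,1,\dots,1)/(d+1)$, in some order. If $\varepsilon$ is small in terms of $d$, then \eqref{eq:vi} shows that $\Delta_n(\X,g^k(\X))$ does not tend to zero in probability. Being a Wasserstein distance between posteriors, $\Delta_n$ satisfies
\[
\Delta_n(\X,g^k(\X))\le\sum_{r=0}^{k-1}\Delta_n\big(g^r(\X),g(g^r(\X))\big).
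\]
Some term on the right therefore fails to tend to zero in probability. The density of the corresponding $g^r(\X_1)$ is $\varepsilon$-Gaussian, and the clustering is not asymptotically robust to $g$ at that density.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:point}]
Use Theorem~\ref{thm:law} with $20\gamma+4\varepsilon<\delta$. Take $c$ so small that multiplying any one coordinate $i$ by $c$ gives $p_i\ge1-\varepsilon$. A partition with this composition has $|\mathcal G_i|\ge(1-2\varepsilon)n$. On $\mathcal G_i$ it has at most $n^{1/3+4\gamma}$ blocks, each meeting at most $n^{3\gamma}+2$ blocks of $\mathcal S_i$, while $\Ent(\mathcal S_i|_{\mathcal G_i})\ge\frac13\log n-O(1)$. The distance between the two restricted partitions is thus at most $10\gamma\log n+O(1)$. By \eqref{eq:restrict},
\[
\VI(\Pa,\mathcal S_i)\le(10\gamma+2\varepsilon)\log n+O(1).
\]
By optimality and the triangle inequality, $\VI(\hat\Pa_i,\mathcal S_i)$ is at most twice the posterior expectation of $\VI(\Pa,\mathcal S_i)$. Since $\VI\le\log n$, the first bound follows. The second follows from the triangle inequality, because $\Ent(\mathcal S_i\wedge\mathcal S_{i'})\ge\frac23\log n$ and $\Ent(\mathcal S_i)\le(\frac13+o(1))\log n$.
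\end{proof}

\subsection{Proof of additional lemmas}\label{sec:add}

We begin with a quadrature bound. The use of Poisson summation for sums of Gaussians is classical \citep[see][]{MS96}.

\begin{lemma}\label{lem:grid}
Let $F=\varphi_\sigma*G\le\beta\chi_r$, with $G\ge0$ and $r\ge\sigma$, and let $\Lambda\ge1$. There is a nonnegative sum $\tilde F$ of at most $Cr\Lambda/\sigma$ Gaussians of width $\sigma/\sqrt2$, centred in $[-2r\sqrt\Lambda,2r\sqrt\Lambda]$, such that $|F-\tilde F|\le C\beta\e^{-\Lambda}\chi_{2r}$.
\end{lemma}

\begin{proof}
Write $F=\varphi_{\sigma/\sqrt2}*G_1$, where $G_1=\varphi_{\sigma/\sqrt2}*G\le\sqrt2F$. Replace this convolution by its Riemann sum of mesh $\sigma/\sqrt\Lambda$. The integrand is a nonnegative mixture of Gaussians of width $\sigma/2$. By Poisson summation, the relative error is at most $2\sum_{k\ge1}\exp(-\pi^2k^2\Lambda/2)\le\e^{-\Lambda}$. At the nodes with $|y|>2r\sqrt\Lambda$ we have $G_1(y)\le\sqrt2\beta\e^{-\Lambda}\chi_{\sqrt2r}(y)$. Deleting them changes the sum by at most $C\beta\e^{-\Lambda}\chi_{2r}$.
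\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:explicit}]
Put $r_k=2^kM$, $\beta_0=\e^{\sigma^2}$ and $\beta_{k+1}=(1+2^{-k})\beta_k$, so that $\beta_k\le5\beta_0$. Let $k_0$ be the first index with $r_{k_0}\ge2R$, and take $r=r_{k_0}$ and $\beta=\beta_{k_0}$. Then
\[
\beta\chi_r+q=(\beta_0\chi_M+q)+\sum_{0\le k<k_0}(\beta_{k+1}\chi_{r_{k+1}}-\beta_k\chi_{r_k}).
\]
With $M_1^2=M^2-\sigma^2\ge3M^2/4$, the first bracket is the convolution of $\varphi_\sigma$ with
\[
\frac M{M_1}\chi_{M_1}(y)\Big\{\beta_0+\e^{\sigma^2M^2/(2M_1^2)}\sin\big(yM^2/M_1^2\big)\Big\}\ge0 .
\]
By \eqref{eq:deconv}, the $k$th summand is the convolution of $\varphi_{\sigma_k}$, where $\sigma_k=2^{k/2}M/2$, with a nonnegative function. Indeed, $(1-2^{-k}/4)^{-1/2}\le1+2^{-k}$.

Let $\Lambda=\sigma^2+\log\{M(2+\rho)\}$. Apply Lemma~\ref{lem:grid} with $\Lambda$ to the first bracket, and with $\Lambda+k$ to the $k$th summand. All resulting widths are below $R$, and the total penalty is at most
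\[
CM\Lambda\sigma^{-3}+C\sum_k(\Lambda+k)2^{-k/2}M^{-2}\le CM\sigma^{-1}\log\{M(2+\rho)\}.
\]
The error is at most $C\{M(2+\rho)\}^{-1}\sum_{k\le k_0}\e^{-k}\chi_{2r_k}$. This gives the pointwise bound and $\rho\|E\|_2^2\le C$. Finally, if $b\ge6\e^{\sigma^2}$, then \eqref{eq:deconv} shows that $b-\beta\chi_r$ is an admissible free part.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:log}]
We first show that, for a small absolute constant $c_0$,
\begin{equation}\label{eq:hard}
\Psi(\e^{3T},\rho)\ge c_0M\min(\rho,T^{-2}).
\end{equation}
Otherwise, with $b=\e^{3T}$, some $N$ has $\pen(N)\le c_0M/T^2$ and $\|\chi_{\bar R}(N-b-q)\|_2^2\le c_0M$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:L1}
\int\chi_M|N-b-q|\le C\sqrt{c_0}M,\qquad\int\chi_MN\le CbM .
\end{equation}
Let $\varsigma^2=32T$. At most $\varsigma^2\pen(N)$ kernels have width below $\varsigma$. If $c_0\le1/2048$, the set $Y$ of points of $[-M,M]$ at distance more than $\varsigma^2$ from all their centres has length at least $M$. The function $\Theta=\mathbf 1_Y*\varphi_\varsigma$ satisfies $\Theta\le C\chi_M$ and $\int\Theta\chi_M\ge cM$.

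Let $F$ be a Gaussian density of width at least $\varsigma$. Then $\Theta F$ is a nonnegative mixture of Gaussians of variance at least $\varsigma^2/2$, so
\[
\Big|\int\Theta F\sin y\dd y\Big|\le\e^{-\varsigma^2/4}\int\Theta F\le C\e^{-8T}\int\chi_MF .
\]
If instead $F$ is one of the narrower kernels, with centre $y_k$, then
\[
\int\Theta F\le\e^{-\mathrm{dist}(y_k,Y)^2/(4\varsigma^2)}\le\e^{-\varsigma^2/8}\,\e^{-(|y_k|-M)_+^2/(8\varsigma^2)}\le C\e^{-4T}\int\chi_MF .
\]
Since the constant $b$ is a mixture of wide Gaussians, these bounds and \eqref{eq:L1} give
\[
\Big|\int\Theta(N-b)\sin y\dd y\Big|\le C\e^{-T}M .
\]
On the other hand, by the same Fourier estimate,
\[
\int\Theta q\sin y\dd y=\frac12\int\Theta\chi_M(1-\cos2y)\dd y\ge\frac12(1-\e^{-\varsigma^2})\int\Theta\chi_M\ge cM .
\]
For small $c_0$ and large $T$, the last two displays contradict \eqref{eq:L1}. This proves \eqref{eq:hard}.

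By monotonicity, \eqref{eq:hard} gives $\psi(u)\ge cT^{-2\gamma}$ for $u\le3T$. Combining \eqref{eq:basic} with Lemma~\ref{lem:explicit}, for $\sigma=1$ and for $\sigma=T^3/2$, gives
\[
\psi(u)\le C\log T\quad(u\ge T/2),\qquad\psi(u)\le C(T^{-3}\log T)^\gamma\quad(u\ge T^6/2).
\]
In particular, $U\le T^7$ on the stated range, and $D=T^{-1}\int_T^{2T}\psi$ lies in $[cT^{-2\gamma},C\log T]$. The function $U$ is absolutely continuous on that range, and almost everywhere
\[
U'(v)=\psi(T^6+v)-\frac1T\int_T^{2T}\psi(\lambda+v)\dd\lambda .
\]
Hence $|U'(v)+D|\le C(T^{-3}\log T)^\gamma+CT^{-1}\log T$. As $T\to\infty$ this is of smaller order than $T^{-2\gamma}$, and integration completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sup}]
Let $\sigma_*=\e^{-\sqrt T}$. For a Gaussian function $F_1$ of width $\sigma\ge\sigma_*$ and for $0\le u\le\sigma_*$,
\[
F_1(y+u)+F_1(y-u)=2F_1(y)\,\e^{-u^2/(2\sigma^2)}\cosh\frac{uF_1'(y)}{F_1(y)}\ge\e^{-1/2}\{F_1(y)+u|F_1'(y)|\}.
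\]
Integrating over $u$ and over the mixing measure gives
\[
F(y)+\sigma_*|F'(y)|\le C\sigma_*^{-1}\int_{y-\sigma_*}^{y+\sigma_*}F .
\]
We have $F\le3+\min(z^2,|z|)$ on $[y_0-2,y_0+2]$, so the right side is at most $C$ for $|y-y_0|\le1$. On that interval, $z$ is therefore bounded by $C$ and is $C/\sigma_*$-Lipschitz. It follows that $|z|\ge|z(y_0)|/2$ on an interval of length $c\sigma_*|z(y_0)|$, whence $\sigma_*|z(y_0)|^3\le C\e^{-T}$. For large $T$ this gives $|z(y_0)|\le\e^{-T/4}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Arbel et~al.(2021)]{ACN} Arbel, J., Corradin, R. and Nipoti, B. (2021). Dirichlet process mixtures under affine transformations of the data. \emph{Computational Statistics}, 36, 577--601. arXiv:1809.02463.
\bibitem[Ascolani(2026)]{Asc26} Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.
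\bibitem[Bariletto et~al.(2026)]{BLRH26} Bariletto, N., Le, D., Rinaldo, A. and Ho, N. (2026). Convergence rates for latent mixing measures in infinite homoscedastic location-scale mixture models. arXiv:2605.06845.
\bibitem[Chandra et~al.(2023)]{CCD23} Chandra, N.~K., Canale, A. and Dunson, D.~B. (2023). Escaping the curse of dimensionality in Bayesian model-based clustering. \emph{Journal of Machine Learning Research}, 24. arXiv:2006.02700.
\bibitem[Jing et~al.(2022)]{JPL22} Jing, W., Papathomas, M. and Liverani, S. (2022). Variance matrix priors for Dirichlet process mixture models with Gaussian kernels. arXiv:2202.03946.
\bibitem[Lo(1984)]{Lo84} Lo, A.~Y. (1984). On a class of Bayesian nonparametric estimates: I. Density estimates. \emph{Annals of Statistics}, 12, 351--357.
\bibitem[Maz'ya and Schmidt(1996)]{MS96} Maz'ya, V. and Schmidt, G. (1996). On approximate approximations using Gaussian kernels. \emph{IMA Journal of Numerical Analysis}, 16, 13--29.
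\bibitem[Meil\u{a}(2007)]{Mei07} Meil\u{a}, M. (2007). Comparing clusterings---an information based distance. \emph{Journal of Multivariate Analysis}, 98, 873--895.
\bibitem[Miller and Harrison(2013)]{MH13} Miller, J.~W. and Harrison, M.~T. (2013). A simple example of Dirichlet process mixture inconsistency for the number of components. \emph{Advances in Neural Information Processing Systems}, 26.
\bibitem[M\"uller et~al.(1996)]{Mue96} M\"uller, P., Erkanli, A. and West, M. (1996). Bayesian curve fitting using multivariate normal mixtures. \emph{Biometrika}, 83, 67--79.
\bibitem[Nguyen(2013)]{Ngu13} Nguyen, X. (2013). Convergence of latent mixing measures in finite and infinite mixture models. \emph{Annals of Statistics}, 41, 370--400.
\bibitem[Rajkowski(2019)]{Raj19} Rajkowski, {\L}. (2019). Analysis of the maximal a posteriori partition in the Gaussian Dirichlet process mixture model. \emph{Bayesian Analysis}, 14, 477--494.
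\bibitem[Sethuraman(1994)]{Set94} Sethuraman, J. (1994). A constructive definition of Dirichlet priors. \emph{Statistica Sinica}, 4, 639--650.
\bibitem[Wade and Ghahramani(2018)]{WG18} Wade, S. and Ghahramani, Z. (2018). Bayesian cluster analysis: point estimation and credible balls. \emph{Bayesian Analysis}, 13, 559--626.
\bibitem[Zhang(2006)]{Zha06} Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Annals of Statistics}, 34, 2180--2210.
\end{thebibliography}

\end{document}
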